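# The Proximal ADMM Near a Solution of a Non-Convex Split Feasibility Problem: Convergence and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Of the seven methods that Gibali, Sabach and Voldman catalogued for the non-convex Split Feasibility Problem, one was left without any convergence theory: the Proximal ADMM applied to two indicator functions. We ask whether this method converges when it is started near a solution. We prove that it does, at a polynomial rate, for arbitrary closed semi-algebraic sets, provided the solution satisfies the standard qualification condition. The sets need not be convex or regular, and the penalty need not be large. In particular, the Douglas–Rachford method converges locally for any two transversal closed semi-algebraic sets. Examples show that neither hypothesis can be removed, that the rate need not be linear, and that global convergence fails for every choice of the parameters.

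## 1 Introduction

The *Split Feasibility* (SF) Problem goes back to Censor and Elfving [8]. Its data are non-empty closed sets $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ and a linear mapping $A:\mathbb R^n\to\mathbb R^m$, and the task is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1}$$

Gibali, Sabach and Voldman [13] studied seven algorithms for this problem without convexity. The first is the Proximal ADMM for their model (SF1), which minimizes the sum of indicator functions $\delta_C(x)+\delta_Q(Ax)$. They list both its convergence and its requirements on $A$ as unknown, and leave its global convergence as an open problem.

Global convergence fails on a simple planar example (Proposition 9). This leads to the question of the present paper: *does the method converge when it is started near a solution, if the sets are only known to be semi-algebraic?* The answer depends on the usual qualification condition (QC), recalled in Section 2, and is summarized in the following table.

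| Sets | (QC) | Starting point | Behavior | Reference |
|---|---|---|---|---|
| Semi-algebraic | Holds | Near a solution | Always converges, at rate $O(k^{-\gamma})$ | Theorem 2 |
| Semi-algebraic | Holds | Arbitrary | Can be bounded and divergent | Proposition 9 |
| A subspace and a smooth semi-algebraic surface | Fails | Near a solution | Can rotate forever | Proposition 10 |
| Closed | Holds | Near a solution | Can cycle | Proposition 11(i) |
| Semi-algebraic | Holds | Near a solution | Can be sublinear, with infinite length | Proposition 11(ii) |

The standard non-convex analyses of ADMM [5, 6, 28] control the multiplier through a smooth term of the objective, which (SF1) does not have. See [29, 30] for recent work on other composite models.

The closest results concern the Douglas–Rachford method. Under transversality, Hesse and Luke [15] proved local linear convergence for an affine subspace and a super-regular set, and Phan [25] for two super-regular sets; see also [21]. Bauschke and Noll [3] treated finite unions of convex sets. These hypotheses exclude many semi-algebraic sets, such as unions of intersecting curved manifolds, or matrices of bounded rank near a matrix of smaller rank. For alternating projections, Drusvyatskiy, Ioffe and Lewis [10] showed that transversality alone gives local linear convergence for all closed sets. Proposition 11 shows that the corresponding statement for Douglas–Rachford is false.

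Since the iterates can have infinite length, the usual Kurdyka–Łojasiewicz argument [1] cannot prove our theorem. We construct instead a Lyapunov function, of logarithmic type, whose gradient is tangent to all the sets. The idea of using Whitney's extension theorem to build functions with tangent gradients comes from the work of Kirchheim, Kopecká and Müller on subspaces [16, 17]. Lipschitz-type stratifications were used to study subgradient methods in [9, 20].

Section 2 presents the algorithm and its Douglas–Rachford form. Section 3 contains the convergence analysis, and Section 4 the counterexamples. Section 5 treats problems with many sets.

## 2 The Proximal ADMM for the SF Problem

For a closed set $D$, we write $d_D$ for the distance function, $P_D$ for the set-valued projection and $N_D$ for the limiting normal cone [26]. A vector $\xi$ is a *proximal normal* to $D$ at $z$ if $z\in P_D(z+t\xi)$ for some $t>0$. Such vectors belong to $N_D(z)$. The open ball with center $c$ and radius $r$ is $\mathbb B(c,r)$.

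### 2.1 The Algorithm

> **Proximal ADMM for (SF1)**
>
> **Initialization:** Take any $(x^0,u^0,y^0)$. Fix $\rho>0$, $\tau_1\ge0$ and a matrix $H\succeq0$ with $\rho A^TA+H\succ0$.
>
> **General Step:** For $k\ge 0$,
> $$\begin{aligned}
> u^{k+1}&\in\operatorname*{argmin}_{u\in Q}\Big\{\langle y^k,Ax^k-u\rangle+\tfrac\rho2\|Ax^k-u\|^2+\tfrac{\tau_1}2\|u-u^k\|^2\Big\},\\
> x^{k+1}&\in\operatorname*{argmin}_{x\in C}\Big\{\langle y^k,Ax-u^{k+1}\rangle+\tfrac\rho2\|Ax-u^{k+1}\|^2+\tfrac12\langle x-x^k,H(x-x^k)\rangle\Big\},\\
> y^{k+1}&=y^k+\rho(Ax^{k+1}-u^{k+1}).
> \end{aligned}$$

A *run* is any sequence generated in this way, with ties broken arbitrarily. The condition $\rho A^TA+H\succ0$ is needed for $x^{k+1}$ to be determined even when $C=\mathbb R^n$.

Algorithm 1 of [13] is the case $H=\tau_2I$. With $v^k=y^k/\rho$ and $\eta_1=\tau_1/\rho$, the first step reads

$$u^{k+1}\in P_Q\Big(\frac{Ax^k+v^k+\eta_1u^k}{1+\eta_1}\Big). \tag{2}$$

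The choice $H=\tau I-\rho A^TA$, with $\tau>\rho\|A\|^2$, turns the second step into a projection as well:

$$x^{k+1}\in P_C\Big(x^k-\tfrac1\tau A^T\big(y^k+\rho(Ax^k-u^{k+1})\big)\Big). \tag{3}$$

A solution $\bar x$ of (1) satisfies the *qualification condition* if

$$y\in N_Q(A\bar x),\quad -A^Ty\in N_C(\bar x)\quad\Longrightarrow\quad y=0. \tag{QC}$$

### 2.2 The Douglas–Rachford Form

A *Douglas–Rachford (DR) sequence* for closed sets $D_1,D_2$ satisfies

$$p^k\in P_{D_1}(z^k),\qquad q^k\in P_{D_2}(2p^k-z^k),\qquad z^{k+1}=z^k+q^k-p^k.$$

The sets are *transversal* at a common point $\bar z$ if $N_{D_1}(\bar z)\cap-N_{D_2}(\bar z)=\{0\}$. The following reduction is well known in the convex setting [7, 12]. Put $a=\sqrt{\eta_1}$, $B=(H/\rho)^{1/2}$ and

$$D_1=\{(Ax,w,Bx):x\in C,\ w\in\mathbb R^m\},\qquad D_2=\{(u,au,w):u\in Q,\ w\in\mathbb R^n\}.$$

**Lemma 1.** *These sets are closed, and their intersection consists of the points $(Ax,aAx,Bx)$ with $x$ a solution of (1). They are transversal at such a point if $x$ satisfies (QC). Every run gives a DR sequence, indexed by $k\ge1$, with*

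$$z^k=(Ax^k-v^k,\,au^k,\,Bx^{k-1}),\quad p^k=(Ax^k,\,au^k,\,Bx^k),\quad q^k=(u^{k+1},\,au^{k+1},\,B(2x^k-x^{k-1})).$$

*Proof.* The sets are images of $C\times\mathbb R^m$ and $Q\times\mathbb R^n$ under injective linear maps. Hence they are closed, and the transposed maps send normals to normals. The description of the intersection is immediate.

A normal $(w_1,w_2,w_3)$ to $D_1$ thus satisfies $w_2=0$ and $A^Tw_1+Bw_3\in N_C(x)$. A normal to $D_2$ satisfies $w_3=0$ and $w_1+aw_2\in N_Q(Ax)$. So (QC) implies transversality.

Since $Ax^k-v^k=u^k-v^{k-1}$, completing the square in the $x$-step gives $p^k\in P_{D_1}(z^k)$. The first two blocks of $2p^k-z^k$ are $Ax^k+v^k$ and $au^k$, so the $u$-step gives $q^k\in P_{D_2}(2p^k-z^k)$. Finally, $z^k+q^k-p^k=(u^{k+1}-v^k,au^{k+1},Bx^k)=z^{k+1}$. ∎

## 3 Convergence Analysis

A set is *semi-algebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semi-algebraic if its graph is. Our main result is the following.

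**Theorem 2 (Local Convergence).** *Let $C$ and $Q$ be closed and semi-algebraic, let $\bar x$ be a solution satisfying (QC), and fix the parameters $\rho,\tau_1,H$. There is $\gamma>0$ such that the following holds for every $\epsilon>0$. Each run that starts close enough to $(\bar x,A\bar x,0)$ stays within $\epsilon$ of this point, and satisfies*

$$\|(x^k,u^k,y^k)-(x^*,Ax^*,0)\|=O(k^{-\gamma})$$

*for some solution $x^*$. If $x^*$ is an isolated solution, the convergence is R-linear.*

The proof rests on a geometric result that does not refer to any algorithm.

**Theorem 3 (Lyapunov Functions).** *Given finitely many closed semi-algebraic subsets of $\mathbb R^d$ and $R>0$, there is a semi-algebraic function $\delta:\mathbb B(0,R)\to(0,1/2)$ with the following property. For every $c\in\mathbb B(0,R)$ there is a $C^1$ function $\Phi_c$ on $\mathbb B(c,\delta(c))$ such that, for all $z,z'$ in this ball:*

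(i) $\ \|z-c\|^2\le\Phi_c(z)\le\|z-c\|^2\log\dfrac1{\|z-c\|}$.

(ii) *If $\xi$ is a proximal normal at $z$ to one of the sets, and $\ell\in(0,1]$ satisfies $\|z'-z\|\le\ell$, then*

$$\Big|\langle\nabla\Phi_c(z'),\xi\rangle-\langle z'-z,\xi\rangle\log\frac1\ell\Big|\le \ell\,\|\xi\|\log\frac1{\delta(c)}.$$

For cones with vertex $c$, the function $\Phi=\frac12\|\cdot-c\|^2$ satisfies $\langle\nabla\Phi(z'),\xi\rangle=\langle z'-z,\xi\rangle$ exactly. Property (ii) recovers this identity for general semi-algebraic sets, with a logarithmic factor that makes the error negligible for short steps.

We first deduce Theorem 2, and then prove Theorem 3 in Sections 3.2 and 3.3.

### 3.1 Convergence of the Douglas–Rachford Method and the Proximal ADMM

**Proposition 4.** *Let $D_1,D_2$ be closed semi-algebraic sets that are transversal at $\bar z\in S:=D_1\cap D_2$. There is $\gamma>0$ such that every DR sequence with $z^1$ close enough to $\bar z$ satisfies $\|z^k-\bar z\|^2\le\|z^1-\bar z\|$ for all $k$, and converges to some $z^*\in S$ at the rate $O(k^{-\gamma})$. The rate is R-linear if $z^*$ is isolated in $S$.*

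*Proof.* There are $r,\beta>0$ and $\alpha\in(0,1]$ such that

$$\|\xi+\zeta\|\ge\alpha(\|\xi\|+\|\zeta\|),\qquad d_S\le\beta(d_{D_1}+d_{D_2})\ \text{ on }\mathbb B(\bar z,2r), \tag{4}$$

where $\xi$ and $\zeta$ are any normals to $D_1$ and $D_2$ at points of this ball. The first inequality follows from transversality and the closedness of the normal cone mappings. The second is the local error bound implied by transversality; see [15, Section 3.1].

Let $S'=\{c\in S:\|c-\bar z\|\le r\}$, and apply Theorem 3 with $R>\|\bar z\|+r$. Fix an integer $\nu\ge8/\alpha^2$, and put $R_c=\frac18\min\{r,\delta(c)^\nu\}$ for $c\in S'$.

*Sufficient decrease.* Consider one step $z\mapsto z^+$, with projections $p,q$, and suppose that $0<t:=\|z-c\|\le R_c$. (If $z=c$, the sequence stays at $c$.) The vectors $\xi=z-p$ and $\zeta=2p-z-q$ are proximal normals at $p$ and $q$. They satisfy

$$z^+=z-(\xi+\zeta),\qquad z-q=2\xi+\zeta,\qquad\|\xi\|\le t,\qquad\|\zeta\|\le3t.$$

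Let $z_\lambda=z-\lambda(\xi+\zeta)$ for $\lambda\in[0,1]$. The points $p,q,z_\lambda$ lie within $6t$ of $c$, so (4) and Theorem 3 apply to them. Put $\ell=2(\|\xi\|+\|\zeta\|)$, which we may assume is positive. Then $z_\lambda$ lies within $\ell$ of both $p$ and $q$, and

$$\langle z_\lambda-p,\xi\rangle+\langle z_\lambda-q,\zeta\rangle=(1-\lambda)\|\xi+\zeta\|^2.$$

Applying Theorem 3(ii) at $p$ and at $q$, we get

$$\Phi_c(z)-\Phi_c(z^+)=\int_0^1\langle\nabla\Phi_c(z_\lambda),\xi+\zeta\rangle\,d\lambda\ge\frac12\|\xi+\zeta\|^2\log\frac1\ell-2(\|\xi\|+\|\zeta\|)^2\log\frac1{\delta(c)}.$$

Since $\ell\le8t\le\delta(c)^\nu$, (4) shows that the last term is at most half of the preceding one. Also $\ell\le\sqrt t$, because $t\le 2^{-11}$. Hence

$$\Phi_c(z)-\Phi_c(z^+)\ge\frac18\|z^+-z\|^2\log\frac1{\|z-c\|}. \tag{5}$$

*Stability.* By (5), Theorem 3(i) and the inequality $t^2\log(1/t)\le t$, induction on $l$ gives

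$$c\in S',\ \ \|z^k-c\|\le R_c^2\quad\Longrightarrow\quad\|z^l-c\|^2\le\Phi_c(z^l)\le\|z^k-c\|\ \text{ for all }l\ge k. \tag{6}$$

*Convergence.* Suppose $\|z^1-\bar z\|\le R_{\bar z}^2$. By (6) the sequence stays within $R_{\bar z}$ of $\bar z$, and by (5) its steps are square summable. From (4),

$$d_{S'}(z^k)=d_S(z^k)\le\frac{3\beta}\alpha\|z^{k+1}-z^k\|. \tag{7}$$

Thus the sequence has a cluster point $z^*\in S'$, and (6) with $c=z^*$ shows that $z^k\to z^*$.

*Rate.* Define the semi-algebraic functions

$$\mu(z)=\inf\big(\{1\}\cup\{\|z-c\|:c\in S',\ \|z-c\|\le R_c^2\}\big),\qquad \bar\mu(t)=\sup\{\mu(z):d_{S'}(z)\le t\}.$$

If $z\to c\in S'$, then $\mu(z)\to0$. Since $S'$ is compact, $\bar\mu(t)\to0$ as $t\to0$. Being semi-algebraic, $\bar\mu$ therefore satisfies $\bar\mu(t)\le t^b$ near $0$, for some $b\in(0,1)$.

Put $f_k=\Phi_{z^*}(z^k)$. For large $k$, (6) and (7) give

$$f_k\le\|z^k-z^*\|\le2\sqrt{\mu(z^k)}=O(\|z^{k+1}-z^k\|^{b/2}).$$

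By (5), $f_k-f_{k+1}\ge\kappa f_k^{4/b}$ for some $\kappa>0$. Unless $f_k$ reaches zero, $f_k^{1-4/b}$ then grows by at least $\kappa(4/b-1)$ at each step. So $f_k=O(k^{-b/(4-b)})$, and the rate follows from $\|z^k-z^*\|^2\le f_k$.

If $z^*$ is isolated, then $d_S(z^k)=\|z^k-z^*\|$ for large $k$. In this case (5), (7) and Theorem 3(i) give $f_k-f_{k+1}\ge\kappa f_k$ for some $\kappa>0$. ∎

*Proof of Theorem 2.* Use Lemma 1, and let $\bar z=(A\bar x,aA\bar x,B\bar x)$. By (2), the point $z^1=(u^1-v^0,au^1,Bx^0)$ tends to $\bar z$ as the starting point tends to $(\bar x,A\bar x,0)$.

The vectors $x^k$, $u^{k+1}$ and $v^k$ are fixed linear functions of $p^k$, $q^k$ and $z^k-p^k$, respectively. Moreover, $p^k$ and $q^k$ lie within $6\|z^k-c\|$ of any $c\in S$. All the assertions now follow from Proposition 4, taking $c=\bar z$ and $c=z^*$. ∎

The local result also describes runs that start far from a solution.

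**Corollary 5.** *Let $C$ and $Q$ be closed and semi-algebraic, and suppose that (QC) holds at every solution. Then a bounded run either converges as in Theorem 2, or its steps are bounded away from zero. For arbitrary closed semi-algebraic $C$ and $Q$, the hypothesis holds with $Q+b$ in place of $Q$, for almost every $b\in\mathbb R^m$.*

*Proof.* The optimality conditions of the two subproblems are

$$y^k+\rho(Ax^k-u^{k+1})-\tau_1(u^{k+1}-u^k)\in N_Q(u^{k+1}),\qquad-A^Ty^{k+1}-H(x^{k+1}-x^k)\in N_C(x^{k+1}).$$

Suppose the step lengths have infimum zero. Passing to a limit, we find $(x,u,y)$ in the closure of the run with $x\in C$, $Ax=u\in Q$, $y\in N_Q(u)$ and $-A^Ty\in N_C(x)$. By (QC), $y=0$. Theorem 2 then applies to a tail of the run.

For the last assertion, take Whitney stratifications of $C$ and $Q$. By Whitney's condition (a), limiting normals at a point are orthogonal to the stratum through that point. Hence (QC) holds at all solutions for $Q+b$ whenever $b$ is a regular value of $(x,u)\mapsto Ax-u$ on each product of strata. Sard's theorem completes the proof. ∎

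### 3.2 Stratifications and Tangent Fields

We now fix the sets and the radius $R$ of Theorem 3. In Sections 3.2 and 3.3, the constants in $\lesssim$ and $O(\cdot)$ depend only on these data. For a vector field $V$, let $\|V\|_L$ be the sum of its supremum norm and its Lipschitz constant. We use five known results.

**(F1) Lipschitz stratification** ([22, 24] and [23, Proposition 1.5]). There are closed semi-algebraic sets $\emptyset=X^{-1}\subseteq X^0\subseteq\dots\subseteq X^d=\mathbb R^d$, with $X^{d-1}$ compact, that have the following properties.

- Each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional manifold. We denote its tangent space at $z$ by $T_z$, and call a field $V$ *tangent* if $V(z)\in T_z$ throughout its domain.
- The intersection of each given set with $\overline{\mathbb B}(0,R+1)$ is a union of connected components of these manifolds.
- If $X^{j-1}\subseteq Z\subseteq X^j$, every tangent field $V$ on $Z$ extends to a tangent field on $\mathbb R^d$ of norm $\lesssim\|V\|_L$.

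Here the cited results are applied to the ball $\overline{\mathbb B}(0,R+1)$, and fields are extended one skeleton at a time. Outside $X^{d-1}$, tangency is no restriction. The second property implies that proximal normals at a point $z$ of the ball are orthogonal to $T_z$.

**(F2) Regular cells** ([19]; see [18, Theorem 2.6]). The set $X^{d-1}$ has a finite partition into semi-algebraic cells such that each $X^j$, $j<d$, is a union of cells, and the frontier of a cell is a union of cells of smaller dimension. Each cell is a point or, in suitable orthonormal coordinates, the graph of a Lipschitz $C^2$ map $\varphi$ on an open set $\Omega$, with $\|D^2\varphi\|\lesssim1/d_{\partial\Omega}$.

**(F3) Whitney extension** [27, Chapter VI]. Let $\nu$ be a field on a closed set $Z$ with $\|\nu\|_L\le K$ and $|\langle\nu(x),x'-x\rangle|\le K\|x'-x\|^2$ for $x,x'\in Z$. Then there is $g\in C^1(\mathbb R^d)$ with $\nabla g=\nu$ on $Z$ and $\|\nabla g\|_L\lesssim K$.

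**(F4) Uniformization** [4, Theorem 0.1 and Section 4]. Given a compact semi-algebraic set and finitely many polynomials $f$, there is an analytic map $\pi$ from a compact analytic manifold onto the set with the following property. In suitable coordinates near any point, each $f\circ\pi$ is either zero or a monomial times a nowhere vanishing analytic function.

**(F5) Lipschitz selection** [11, Theorem 1.1]. Let a non-empty compact convex subset of $\mathbb R^d$ be assigned to each point of a metric space. If there is a $K$-Lipschitz selection on every subset of at most $2^d$ points, then there is an $O(K)$-Lipschitz selection on the whole space.

List the cells as $M_1,\dots,M_{J-1}$, ordered first by the index $j$ with $M_i\subseteq X^j\setminus X^{j-1}$, and then by dimension. Put $M_J=\mathbb R^d\setminus X^{d-1}$. The sets $Z_i=M_1\cup\dots\cup M_i$ are closed, and $X^{j-1}\subseteq Z_{i-1}\subseteq Z_i\subseteq X^j$. Define

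$$r_i=\min\{1,d_{Z_i}\},\qquad\text{so that}\qquad 1=r_0\ge r_1\ge\dots\ge r_J=0.$$

For $x\in M_i$, put $\varrho(x)=r_{i-1}(x)>0$. Let $\Pi_x$ and $\mathsf P_x$ be the orthogonal projectors onto $T_xM_i$ and $T_x$, respectively. Note that $T_xM_i\subseteq T_x$.

For $x,x'\in M_i$ we have

$$\|\Pi_{x'}-\Pi_x\|\lesssim\frac{\|x'-x\|}{\varrho(x)},\qquad\|(I-\Pi_x)(x'-x)\|\lesssim\frac{\|x'-x\|^2}{\varrho(x)}. \tag{8}$$

Indeed, if $x=(w,\varphi(w))$, then $\varrho(x)\lesssim d_{\partial\Omega}(w)$, since the frontier of $M_i$ lies in $Z_{i-1}$. Taylor's formula gives (8) when $\|x'-x\|\le d_{\partial\Omega}(w)/2$. Otherwise (8) is trivial, as it is for points and for $M_J$.

Next, for $x\in X^j\setminus X^{j-1}$, apply (F1) to each column of the matrix field that equals $\mathsf P_x$ at $x$ and zero on $X^{j-1}$. This gives a matrix field $E_x$ with tangent columns such that

$$E_x(x)=\mathsf P_x,\qquad\|E_x\|_L\lesssim1/\varrho(x).$$

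Since $(I-\mathsf P_z)E_x(z)=0$, it follows that

$$\|(I-\mathsf P_z)\mathsf P_x\|\lesssim\|z-x\|/\varrho(x)\qquad\text{for all }z. \tag{9}$$

If $z$ and $x$ lie in the same cell, the two projectors have equal rank, and the left side of (9) equals $\|\mathsf P_z-\mathsf P_x\|$.

The first lemma says that every Lipschitz field is a gradient up to a tangent field.

**Lemma 6.** *For every field $W$ on $\mathbb R^d$ with $\|W\|_L<\infty$, there is $h\in C^1(\mathbb R^d)$ such that $\nabla h-W$ is tangent and $\|\nabla h\|_L\lesssim\|W\|_L$. If $c\in M_l$ and $W$ vanishes on $Z_{l-1}\cup\{c\}$, we can also arrange that $\nabla h(c)=0$.*

*Proof.* Assume $\|W\|_L\le1$. Starting from $W_0=W$, we construct fields $W_i$, $i<J$, that vanish on $Z_i$ and satisfy $\|W_i\|_L\lesssim1$.

Given $W_{i-1}$, put $\nu(x)=(I-\mathsf P_x)W_{i-1}(x)$ for $x\in Z_i$. This field vanishes on $Z_{i-1}$, and $\|W_{i-1}(x)\|\lesssim\varrho(x)$ on $M_i$. For $x\in M_i$ and $x'\in Z_i$ we therefore have

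$$\|\nu(x')-\nu(x)\|\lesssim\|x'-x\|,\qquad|\langle\nu(x),x'-x\rangle|\lesssim\|x'-x\|^2.$$

For $x'\in Z_{i-1}$, both bounds follow from $\varrho(x)\le\|x'-x\|$. For $x'\in M_i$, the first follows from (9), and the second from (8) and $\Pi_x\nu(x)=0$.

By (F3), there is $g_i$ with $\nabla g_i=\nu$ on $Z_i$. The field $W_{i-1}-\nu$ is tangent on $Z_i$, so (F1) extends it to a tangent field $V_i$. Set $W_i=W_{i-1}-\nabla g_i-V_i$.

With $h=\sum_ig_i$, we have $W-\nabla h=W_{J-1}+\sum_iV_i$. This field is tangent, because $W_{J-1}$ vanishes on $X^{d-1}$. Under the additional hypothesis, take $g_i=0$ and $V_i=0$ for $i<l$. At each stage $i\ge l$ we then have $\nabla g_i(c)=\nu(c)=0$. ∎

The second lemma is the source of the logarithm.

**Lemma 7.** *On every set $Y\subseteq X^{d-1}$ with at most $2^d$ points there is a tangent field $V$ with $\|V(z)\|\lesssim1$ and*

$$V(z')-V(z)=(z'-z)\log\frac1{\|z'-z\|}+O(\|z'-z\|)\qquad(z,z'\in Y). \tag{10}$$

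*Proof.* The tuple $(z_1,\dots,z_l)$ of the points of $Y$ lies in one of finitely many products $\Sigma$ of cells. Apply (F4) to $\overline\Sigma$ and to all coordinates $f$ of the differences $z_i-z_{i'}$. By compactness, finitely many bounded charts suffice. We may assume that on them the derivatives of $\pi$ are bounded, and that the non-vanishing factors are bounded together with their reciprocals and their derivatives.

Choose a point $t$ in a chart with $\pi(t)=(z_1,\dots,z_l)$. Put $\dot t_j=t_j\log(1/|t_j|)$, with $\dot t_j=0$ if $t_j=0$, and define

$$(V(z_1),\dots,V(z_l))=D\pi(t)\dot t.$$

This vector is bounded. It is tangent to $\Sigma$, because $\Sigma$ is open in $\overline\Sigma$. If $f\circ\pi$ is $t^\alpha$ times a non-vanishing factor, its derivative along $\dot t$ is

$$f\cdot\big(\log(1/|t^\alpha|)+O(1)\big)=f\log(1/|f|)+O(|f|),$$

and the derivative is zero where $f=0$. Finally, if $f$ is a coordinate of a vector $w$, then $0\le|f|\log(\|w\|/|f|)\le\|w\|$. So $\log(1/|f|)$ can be replaced by $\log(1/\|w\|)$ at a cost of $O(\|w\|)$, which gives (10). ∎

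### 3.3 Construction of the Lyapunov Functions

**One function for each scale.** Throughout, $s$ ranges over $e^{-1},e^{-2},\dots$. For a large constant $\Lambda\ge6$, define

$$G_i(s)=\{r_i<s,\ r_{i-1}>(\Lambda+2)s\},\qquad U_i(s)=\{r_i<3s,\ r_{i-1}>\Lambda s\}.$$

For fixed $s$, the open sets $U_i(s)$ are disjoint, and $U_i(s)$ contains the $2s$-neighborhood of $G_i(s)$.

Take $z,z'\in U_i(s)$ with $\|z'-z\|\le2s$, and nearest points $x,x'$ to them in $Z_i$. These points lie in $M_i$, and they satisfy $\|x'-x\|\le8s$ and $\varrho(x)\ge r_{i-1}(z)/2$. Since $\Pi_x(z-x)=\Pi_{x'}(z'-x')=0$, (8) gives

$$x'-x-\Pi_x(z'-z)=(I-\Pi_x)(x'-x)+(\Pi_{x'}-\Pi_x)(z'-x')=O\Big(\frac{s\|x'-x\|}{r_{i-1}(z)}\Big). \tag{11}$$

Fix $\Lambda$ so large that the right side has norm at most $\|x'-x\|/2$. Then $\|x'-x\|\le2\|z'-z\|$. Thus on $U_i(s)$ the nearest point $\pi_i(z)$ is unique and locally $2$-Lipschitz, and $\nabla(\frac12r_i^2)(z)=z-\pi_i(z)$.

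Choose smooth cutoffs $\chi_{i,s}$ with values in $[0,1]$, equal to $1$ within distance $s$ of $G_i(s)$ and to $0$ beyond distance $3s/2$, whose first and second derivatives are $O(s^{-1})$ and $O(s^{-2})$. Put

$$\phi_s=\frac12\sum_i\chi_{i,s}\,r_i^2.$$

Then $\phi_s=O(s^2)$, $\nabla\phi_s=O(s)$, and $\nabla\phi_s$ is $O(1)$-Lipschitz.

If $c\in G_i(s)$, let $x=\pi_i(c)$ and define

$$\varepsilon_{c,s}=s/r_{i-1}(c),\qquad\Pi_{c,s}=\Pi_x,\qquad V_{c,s}(z)=E_x(z)\Pi_x(z-c).$$

If $c$ lies in no $G_i(s)$, set $\varepsilon_{c,s}=1$, $\Pi_{c,s}=0$ and $V_{c,s}=0$. The field $V_{c,s}$ is always tangent, and the following properties hold.

- **(P1)** $\sum_s\varepsilon_{c,s}\lesssim1$.
- **(P2)** On $\mathbb B(c,s)$, the maps $z\mapsto\nabla\phi_s(z)-(I-\Pi_{c,s})z$ and $z\mapsto V_{c,s}(z)-\Pi_{c,s}z$ are $O(\varepsilon_{c,s})$-Lipschitz.
- **(P3)** $\|\Pi_{c,s}\xi\|\lesssim\varepsilon_{c,s}\|\xi\|$ for $\xi\perp T_c$.

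To prove (P1), note that the scales with $c\in G_i(s)$ contribute a bounded geometric sum for each $i$. At any other scale some $r_i(c)$ lies in $[s,(\Lambda+2)s]$, and there are $O(1)$ such scales.

Properties (P2) and (P3) are immediate when $c$ lies in no $G_i(s)$. If $c\in G_i(s)$, the first part of (P2) follows from (11) and (8). For the second part, the matrix $E_x(z)\Pi_x-\Pi_x$ is $O(\varepsilon_{c,s})$ on the ball and is $O(\varepsilon_{c,s}/s)$-Lipschitz. Finally, (P3) follows from (9), because $\Pi_x\xi=\Pi_x\mathsf P_x(I-\mathsf P_c)\xi$ and $\|x-c\|<s$.

**Summation over the scales.** We now add the functions $\phi_s$ and correct the gradient of the sum.

**Lemma 8.** *There is $\Phi\in C^1(\mathbb R^d)$ with bounded tangent gradient such that*

$$\nabla\Phi(z')-\nabla\Phi(z)=\sum_{s>\ell}(I-\Pi_{z,s})(z'-z)+O(\ell)\qquad\text{whenever }\|z'-z\|\le\ell\le1. \tag{12}$$

*Proof.* The function $\Phi^0=\sum_s\phi_s$ is $C^1$ with bounded gradient. It satisfies (12): use (P1) and (P2) for $s>\ell$, and $\nabla\phi_s=O(s)$ for $s\le\ell$.

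We claim that $\nabla\Phi^0+W$ is tangent for some bounded Lipschitz field $W$. Consider first a set $Y\subseteq X^{d-1}$ with at most $2^d$ points. For each $s$, join two points of $Y$ if their distance is less than $2^{-d}s$, and choose a representative in each connected component of this graph. The representative $c(z,s)$ of $z$ satisfies $\|z-c(z,s)\|<s$. Define, on $Y$,

$$F(z)=\sum_s\big(\nabla\phi_s(z)+V_{c(z,s),s}(z)\big).$$

The term with index $s$ is $O(s)$, so $F$ is bounded. Moreover, $F-\nabla\Phi^0$ is tangent.

Let $z,z'\in Y$ be at distance $\ell>0$. For $s>2^d\ell$ they have the same representative $c$. By (P2), the term with index $s$ then contributes $z'-z+O(\varepsilon_{c,s}\ell)$ to $F(z')-F(z)$. These errors sum to $O(\ell)$, by (P1) applied at each point of $Y$. The remaining scales contribute $O(\ell)$. Since $\ell\lesssim 1$, the number of scales $s>2^d\ell$ is $\log(1/\ell)+O(1)$. Hence $F$ satisfies (10).

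Let $V$ be given by Lemma 7. The logarithmic terms cancel in $W_Y=V-F$, so $\|W_Y\|_L\le K$ for a constant $K$ independent of $Y$. Also, $\nabla\Phi^0+W_Y$ is tangent on $Y$.

Now apply (F5) to the sets $\{w:\|w\|\le K,\ \nabla\Phi^0(z)+w\in T_z\}$, $z\in X^{d-1}$. Any bounded Lipschitz extension $W$ of the resulting selection proves the claim. Take $h$ from Lemma 6 and put $\Phi=\Phi^0+h$. Its gradient $(\nabla\Phi^0+W)+(\nabla h-W)$ is tangent, and (12) persists because $\nabla h$ is Lipschitz. ∎

Pair (12) with a vector $\xi\perp T_z$. Since $\langle\nabla\Phi(z),\xi\rangle=0$, properties (P1) and (P3) give

$$\langle\nabla\Phi(z'),\xi\rangle=\langle z'-z,\xi\rangle\log\frac1\ell+O(\ell\|\xi\|). \tag{13}$$

It remains to give $\Phi$ a strict minimum at a prescribed point.

*Proof of Theorem 3.* Fix $c\in M_i\subseteq X^j\setminus X^{j-1}$. Write $\varrho=\varrho(c)$ and $\Gamma=1+\log(1/\varrho)$.

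*Step 1: there is a tangent field $V$ with $V(c)=\nabla\Phi(c)$ and $\|V\|_L\lesssim\Gamma$.* By (12) and the boundedness of $\nabla\Phi$,

$$\|\nabla\Phi(z')-\nabla\Phi(z)\|\lesssim\Gamma\max\{\varrho,\|z'-z\|\}. \tag{14}$$

Starting with $V_{-1}=0$, we construct tangent fields $V_l$, $l<j$, with $\|V_l\|_L\lesssim\Gamma$ and $\|V_l-\nabla\Phi\|\lesssim\Gamma\varrho$ on $X^l$. Let $Y_l\subseteq X^l$ be a maximal set whose points are at distance at least $\varrho$ from each other and from $X^{l-1}$. By (14), the tangent field equal to $V_{l-1}$ on $X^{l-1}$ and to $\nabla\Phi$ on $Y_l$ has norm $O(\Gamma)$. Let $V_l$ be its extension by (F1). Every point of $X^l$ is within $\varrho$ of $X^{l-1}\cup Y_l$, so (14) gives the required approximation on $X^l$. One more extension, with $Y_j=\{c\}$, yields $V$.

*Step 2: from fields to functions.* Let $V'$ be a tangent field with $\|V'\|_L<\infty$. Take a $(2/\varrho)$-Lipschitz cutoff $\chi$, equal to $1$ on $\mathbb B(c,\varrho/2)$ and to $0$ outside $\mathbb B(c,\varrho)$. The field $W=\chi\,(V'-V'(c))$ vanishes on $Z_{i-1}\cup\{c\}$, and $\|W\|_L\lesssim\|V'\|_L$. With $h$ from Lemma 6, put

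$$\Psi_{V'}(z)=\langle V'(c),z-c\rangle+h(z)-h(c).$$

This function vanishes at $c$. Its gradient equals $V'(c)$ at $c$, is $O(\|V'\|_L)$-Lipschitz, and is tangent on $\mathbb B(c,\varrho/2)$.

Let $\Theta=\sum_e(\Psi_{E_ce})^2$, where $e$ runs over an orthonormal basis of $T_cM_i$. Since $\|E_c\|_L\lesssim1/\varrho$, the gradient of $\Theta$ is tangent and $O(1)$-Lipschitz on $\mathbb B(c,\varrho/2)$. On this ball,

$$\Theta(c+w)=\|\Pi_cw\|^2+O(\|w\|^3/\varrho).$$

*Step 3: the function $\Phi_c$.* We have $\Pi_{c,s}=\Pi_c$ for all $s<\varrho/(\Lambda+2)$, and there are $O(\Gamma)$ other scales. Integrating (12) from $c$ to $c+w$, with $\ell=\|w\|<\varrho/2$, we obtain

$$\Big|\Phi(c+w)-\Phi(c)-\Psi_V(c+w)-\frac12\|(I-\Pi_c)w\|^2\log\frac1{\|w\|}\Big|\le K\Gamma\|w\|^2,$$

where $K$ does not depend on $c$. Define

$$\Phi_c=\Phi-\Phi(c)-\Psi_V+(K+2)\Gamma\,\Theta,\qquad\delta(c)=e^{-\kappa\Gamma}=(\varrho(c)/e)^\kappa,$$

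where $\kappa\ge2K+4$ is a large integer independent of $c$. The function $\delta$ is semi-algebraic.

For $\|w\|<\delta(c)$ we have $\frac12\log(1/\|w\|)\ge(K+2)\Gamma$ and $\|w\|/\varrho\le e^{-\kappa}$. So, for large $\kappa$, the value $\Phi_c(c+w)$ differs by at most $(K+1)\Gamma\|w\|^2$ from

$$\frac12\|(I-\Pi_c)w\|^2\log\frac1{\|w\|}+(K+2)\Gamma\|\Pi_cw\|^2.$$

This expression lies between $(K+2)\Gamma\|w\|^2$ and $\frac12\|w\|^2\log(1/\|w\|)$, which proves (i).

The gradient of $\Phi_c-\Phi$ is tangent and $O(\Gamma)$-Lipschitz on the ball. Hence (13) holds for $\Phi_c$ with error $O(\Gamma\ell\|\xi\|)$. Since $\log(1/\delta(c))=\kappa\Gamma$, this proves (ii) for large $\kappa$. ∎

## 4 Sharpness of the Convergence Result

In this section $A=I$ and $v^k=y^k/\rho$. We begin with the global question of [13]. Cycling of the DR method on finite sets and on unions of lines is known [2, 14]. The following example uses the same mechanism and works for all parameters.

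**Proposition 9.** *Let $C=\{0\}\times\mathbb R$ and $Q=\{(\pm1,0)\}\cup(\mathbb R\times\{2\})$. The unique solution satisfies (QC), but for every choice of the parameters there is a bounded divergent run.*

*Proof.* At the solution $(0,2)$ the sets are locally two orthogonal lines, so (QC) holds. Start from $x^0=v^0=0$ and $u^0=(1,0)$. We show by induction that $x^k=0$, $u^k=(\pm1,0)$ and $v^k=(t_k,0)$ with $|t_k|\le1+\eta_1$.

The point projected in (2) lies in $[-2,2]\times\{0\}$, so $u^{k+1}=(\pm1,0)$. The $x$-step then returns $0$. If $u^{k+1}=(1,0)$, then $t_k\ge-\eta_1$ and $t_{k+1}=t_k-1$, so the bound persists. The other sign is symmetric. Since $|t_{k+1}-t_k|=1$ for all $k$, the run diverges. ∎

Without (QC), even local convergence fails, and smoothness does not help.

**Proposition 10.** *Fix $\rho>0$, $\tau_1\ge0$ and $H=\tau_2I$ with $\tau_2\ge0$. There are a subspace $C\subset\mathbb R^6$ and a compact semi-algebraic set $Q$, which is an analytic surface near $0$, such that $C\cap Q=\{0\}$ and every neighborhood of $(0,0,0)$ contains a divergent run. All subproblems along these runs have unique solutions.*

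*Proof.* Identify $\mathbb R^6$ with $\mathbb C\times\mathbb C^2$, and take

$$C=\mathbb C\times\{0\},\qquad Q=\{(w,\,w\,g(|w|^2)):|w|\le r\},$$

where $r>0$ is small and $g$ is chosen below. We look for runs $(x^k,u^k,v^k)=e^{\mathrm ik\theta}(x,u,v)$ with $u=(u_1,u_2)=(w,wg(t))$ and $t=|w|^2>0$. Put $\sigma=1-e^{-\mathrm i\theta}$ and $\eta_2=\tau_2/\rho$.

The multiplier step says that $\sigma v=x-u$. The $x$-step says that $x_2=0$ and $v_1+\eta_2\sigma x_1=0$. Both hold if

$$x_1=\frac{u_1}{1+\eta_2\sigma^2},\qquad x_2=0,\qquad v_1=-\eta_2\sigma x_1,\qquad v_2=-\frac{u_2}\sigma.$$

Step (2) then becomes $u\in P_Q(u+\xi/(1+\eta_1))$, where $\xi=v-\sigma x-\eta_1\sigma u=(K_1u_1,K_2u_2)$ and

$$K_1=-\frac{(1+\eta_2)\sigma}{1+\eta_2\sigma^2}-\eta_1\sigma,\qquad K_2=-\frac1\sigma-\eta_1\sigma.$$

The tangent plane of $Q$ at $u$ is spanned by $\mathrm iu$ and $u+(0,2twg'(t))$. Write $G=\|g\|^2$ and $L=\operatorname{Im}(\bar g\cdot g')$. The vector $\xi$ is orthogonal to this plane exactly when

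$$\operatorname{Im}K_1+G\operatorname{Im}K_2=0,\qquad\operatorname{Re}K_1+(G+tG')\operatorname{Re}K_2+2tL\operatorname{Im}K_2=0. \tag{15}$$

Set $\theta=2\arctan(t^3)$. Then $K_1$ and $K_2$ are rational in $t$, and we use (15) to *define* rational functions $G$ and $L$. With $\eta=1+\eta_1+\eta_2$, as $t\to0$,

$$K_1=-\eta\Big(\mathrm i\theta+\frac{\theta^2}2\Big)+O(\theta^3),\qquad K_2=\frac{\mathrm i}\theta-\frac12+O(\theta).$$

It follows that $G\sim4\eta t^6$ and $L\sim16\eta t^8$. Therefore

$$g(t)=\Big(\sqrt{G-(1+t^2)L},\ (1+\mathrm it)\sqrt L\Big)$$

is semi-algebraic for small $t\ge0$, extends analytically across $t=0$, and vanishes only there. It satisfies $\|g\|^2=G$ and $\operatorname{Im}(\bar g\cdot g')=L$, so $\xi$ is normal to $Q$ at $u$.

Since $\|g(t)\|=O(\theta)$, the vectors $x,u,v,\xi$ are all $O(|w|)$. By the tubular neighborhood theorem, $u$ is the unique projection of $u+\xi/(1+\eta_1)$ onto $Q$ for small $w$. We obtain a run of size $O(|w|)$ that rotates by the angle $\theta\in(0,\pi)$ at every step. ∎

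Finally, semi-algebraicity is needed in Theorem 2, and the exponent $\gamma$ can be arbitrarily small.

**Proposition 11.** *Let $\tau_1=0$ and $H=0$.*

(i) *There are a line $C$ and a closed set $Q$ in $\mathbb R^2$, satisfying (QC) at the solution $0$, such that every neighborhood of $(0,0,0)$ contains a run of period two.*

(ii) *For even $p\ge2$, let $C=\{(s,s,t):s,t\in\mathbb R\}$ and $Q=\{(s,\pm t^p,t):s,t\in\mathbb R\}$. Then (QC) holds at $0$. There are runs, starting arbitrarily close to $(0,0,0)$, with $\|x^k\|\asymp k^{-1/(2p-2)}$ and $\sum_k\|u^{k+1}-u^k\|=\infty$.*

*Proof.* Let $C$ be a subspace, $x^0\in C$ and $v^0\in C^\perp$. Then $x^k\in C$ and $v^k\in C^\perp$ for all $k$. In terms of $w^k=x^k+v^k$, the algorithm reads

$$u^{k+1}\in P_Q(w^k),\qquad w^{k+1}=P_C(u^{k+1})+P_{C^\perp}(w^k-u^{k+1}).$$

If $C$ is the diagonal of $\mathbb R^2$ and $u^{k+1}=(w_1^k,h)$, this gives

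$$w^{k+1}=Fw^k+(h,0),\qquad F=\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix}. \tag{16}$$

Here $\|F\|=1/\sqrt2$, and $\omega=(-3/5,1/5)$ satisfies $F\omega+(1,0)=-\omega$.

(i) Let $C$ be the diagonal and $Q=\mathbb R\times D$, where $D=\{0\}\cup\{2^{-j}:j\ge1\}$. All normals to $Q$ are vertical, so (QC) holds. If $s-h$ and $s+h$ are consecutive points of $D$, then $P_D(s\pm h/5)=s\pm h$. By (16), the points $(s,s)\pm h\omega$ form a cycle. These cycles accumulate at $0$.

(ii) The limiting normals to $Q$ at $0$ are multiples of $(0,1,0)$, so (QC) holds. Write the state as $\big((-1)^kt_k^p(\omega+e_k),\,t_k\big)$, and start with $e_0=0$ and a small $t_0>0$. We prove by induction that $0<t_k\le t_0$ and $\|e_k\|\le1/10$.

The second coordinate of the state is $(-1)^k\lambda t_k^p$ with $\lambda\in[1/10,3/10]$. The projection onto $Q$ therefore lies on the sheet of sign $(-1)^k$. Its last coordinate $t_{k+1}$ minimizes $(t^p-\lambda t_k^p)^2+(t-t_k)^2$. A minimizer lies in $(\lambda^{1/p}t_k,t_k)$ and satisfies

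$$t_k-t_{k+1}=p\,t_{k+1}^{p-1}(t_{k+1}^p-\lambda t_k^p).$$

Hence $b_k:=(t_k/t_{k+1})^p=1+O(t_k^{2p-2})$, and $t_k-t_{k+1}\asymp t_k^{2p-1}$. The first two coordinates obey (16) with $h=(-1)^kt_{k+1}^p$, which gives

$$e_{k+1}=-b_kFe_k-(b_k-1)F\omega.$$

Since $\|F\|<1$, the induction closes for small $t_0$. It follows that $t_{k+1}^{2-2p}-t_k^{2-2p}\asymp1$, so $\|x^k\|\asymp t_k\asymp k^{-1/(2p-2)}$. Because the sheets alternate, $\|u^{k+1}-u^k\|\ge t_k^p$ for $k\ge1$. These numbers are not summable, since $p/(2p-2)\le1$. ∎

## 5 Split Feasibility Problems with Many Sets

Consider the problem of finding $x$ with $A_jx\in Q_j$ for $1\le j\le r$. Several constraints of the form $x\in C_i$, a case that [13] singles out as difficult, are included by taking the corresponding $A_j$ to be the identity.

Put $C=\mathbb R^n$, $Q=Q_1\times\dots\times Q_r$ and $Ax=(A_1x,\dots,A_rx)$. With $\tau_1=0$ and $\tau>\rho\|\sum_jA_j^TA_j\|$, steps (2) and (3) give the parallel method

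$$\begin{aligned}
u_j^{k+1}&\in P_{Q_j}(A_jx^k+y_j^k/\rho),\\
x^{k+1}&=x^k-\frac1\tau\sum_{j=1}^rA_j^T\big(y_j^k+\rho(A_jx^k-u_j^{k+1})\big),\\
y_j^{k+1}&=y_j^k+\rho(A_jx^{k+1}-u_j^{k+1}).
\end{aligned}$$

It uses only the individual projections and products with $A_j$ and $A_j^T$. Since the normal cone of a product is the product of the normal cones, Theorem 2 yields the following.

**Corollary 12.** *Let the sets $Q_j$ be closed and semi-algebraic, and let $\bar x$ be a solution. Suppose that $\sum_jA_j^Ty_j=0$, with $y_j\in N_{Q_j}(A_j\bar x)$, forces every $y_j$ to vanish. Then the conclusions of Theorem 2 hold for this method.*

In summary, the Proximal ADMM for (SF1) is not globally convergent for any choice of its parameters. On semi-algebraic problems it is locally convergent for every admissible choice, and (QC) is the only requirement on $A$. Our proof gives no explicit value for the radius of convergence or for the exponent $\gamma$. Proposition 11(ii) shows that a lower bound on $\gamma$ must deteriorate with the degrees of the defining polynomials, and finding such a bound remains open.
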